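# When Does the Empirical Kernel Determine the Network? Sharp Thresholds for a Gaussian ReLU Layer of Linear Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a Bayesian neural network (BNN) forgets when its weights are replaced by its empirical kernel matrix. We consider one bias-free ReLU layer of width $N$ with Gaussian weights, evaluated on $P$ known Gaussian inputs of dimension $N_0$, with all three quantities growing proportionally. We prove that the kernel matrix has $(1+o(1))\min\{NN_0,\,NP/2,\,P^2/2\}$ local degrees of freedom, and that the three terms correspond to three phases. Above the sharp threshold $P=\max\{2N_0,\sqrt{2NN_0}\}$, the kernel matrix determines every weight with high probability, up to the order of the neurons and among all layers of the same width. Below $P=\min\{N,\sqrt{2NN_0}\}$, every sufficiently small rotation of its eigenvectors is realised by other weights. Above this second threshold, its law given the inputs is asymptotically singular with respect to every model with Haar or Gaussian eigenvectors.

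## 1 INTRODUCTION

A BNN with Gaussian readout weights is a mixture of Gaussian processes, with one component for each value of the hidden weights. Its likelihood depends on those weights only through the empirical kernel matrix, the Gram matrix of the hidden activations on the training set. Many theories therefore take this matrix as their basic random variable (Aitchison et al., 2021; Baglioni et al., 2026). For linear networks, this change of variables removes a large symmetry, since rotating the hidden layer leaves the kernel unchanged.

In the linear-width regime, the predictor of a linear BNN is described by the renormalisation theory of Li & Sompolinsky (2021). El Harzli & Cuenca Grau (2025) tie its nonlinear extension to the spectral universality assumption (SUA), and reduce the latter to a realisability question: if the eigenvalues of the kernel matrix are kept and its eigenvectors are replaced, do some weights still produce it? For ReLU this cannot hold for all eigenvectors, because the kernel has nonnegative entries. The question does, however, suggest two others. Can the eigenvectors be moved freely at least locally? And if the kernel is too constrained for that, does it retain the individual neurons that the change of variables was meant to remove?

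Earlier work on identifiability observes different objects. ReLU parameters can be identified from the function they compute under suitable conditions (Stock & Gribonval, 2021; Grillo & Montúfar, 2026). Closest to our question, Sarangi et al. (2026) recover generic networks with injective analytic activations from their full hidden activations on few inputs. For ReLU, they show that no finite input set identifies all networks, and give approximate guarantees from $O(q\log q)$ inputs for $q$ parameters. Theiss et al. (2026) study the reverse problem of whether the function determines the Gram matrix. Generic Jacobian ranks are known for the map from weights to scalar outputs (Madden & Thrampoulidis, 2023; Karhadkar et al., 2023), and Krone & Kubjas (2021) give rigidity conditions for nonnegative Gram factorisations. We know of no earlier threshold for recovering weights from the kernel matrix.

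**Our Contributions** We treat one bias-free ReLU layer with Gaussian weights and known Gaussian inputs in the linear-width regime. First, we determine the rank of the map from weights to kernel matrices. Second, we find the sharp threshold for exact, global identification of the weights, up to permutation, among layers of the same width. For $N\le 2N_0$ it equals the threshold for an observer who sees every activation, so losing the basis of neurons costs nothing to leading order. Third, we find the sharp threshold for the local form of the realisability criterion.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and use $\circ$ for the entrywise product. An event holds *with high probability* (w.h.p.) if its probability tends to one. The constants $c,C>0$ do not depend on $P$. For sequences indexed by $P$, we write $a\prec b$ when $\lim a/P<\lim b/P$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

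**Networks and kernels.** The examples $x_\mu$ are the rows of $X\in\mathbb R^{P\times N_0}$, and the neurons $w_i$ are the columns of $W\in\mathbb R^{N_0\times N}$. The empirical kernel matrix is
$$K(W)=\tfrac1N FF^T,\qquad F=\max(XW,0).$$
We regard $K$ as a function of $W$ with $X$ fixed, and write $dK(W)$ for its differential.

**Activation patterns.** Let $M\in\{0,1\}^{P\times N}$ indicate the positive entries of $XW$. Almost surely $M$ is constant near $W$, and $N\,dK(W)$ is the linear map
$$J(V)=GF^T+FG^T,\qquad F=M\circ XW,\quad G=M\circ XV.\tag{1}$$
With $M$ held fixed, equation 1 makes sense for any $d$ and any $X\in\mathbb R^{P\times d}$ and $W,V\in\mathbb R^{d\times N}$, whether or not the signs of $XW$ agree with $M$. Let $\mathrm{rk}(M,d)$ be the largest rank of $J$ over all such $X,W$. It is nondecreasing in $d$, by padding with zeros.

The minors of $J$ are polynomials in $(X,W)$, and there are finitely many patterns. Hence, when $(X,W)$ has a density,
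$$\operatorname{rank}dK(W)=\mathrm{rk}(M,N_0)\quad\text{almost surely},\tag{2}$$
and the rank is constant near $W$. We may therefore prove lower bounds using artificial inputs and weights adapted to $M$.

## 3 THE THREE PHASES OF THE EMPIRICAL KERNEL

**Assumption 3.1** (Gaussian layer of linear width). The entries of $X$ and $W$ are independent standard Gaussians, and $P/N\to\alpha$, $P/N_0\to\alpha_0$ with $\alpha,\alpha_0\in(0,\infty)$.

Since ReLU is homogeneous, other variances for $X$ and $W$ give the same results.

### 3.1 THE DEGREES OF FREEDOM OF THE KERNEL

The rank of $dK$ is at most the number of weights, the number of nonzero activations, and the number of distinct kernel entries. Our first theorem shows that, to leading order, there is no other obstruction.

**Theorem 3.2.** *Under Assumption 3.1,*
$$\frac{\operatorname{rank}dK(W)}{P^2}\longrightarrow\min\Big\{\frac1{\alpha\alpha_0},\frac1{2\alpha},\frac12\Big\}\quad\text{in probability.}$$
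*Moreover:*

*(i) if $\alpha_0>2$ and $\alpha\alpha_0>2$, then $dK(W)$ is injective w.h.p.;*

*(ii) if $\alpha<1$ and $\alpha\alpha_0<2$, then $dK(W)$ maps onto the symmetric $P\times P$ matrices w.h.p.*

The proof is in Appendix A. The three phases meet at $(\alpha,\alpha_0)=(1,2)$. The last two columns below are established in the next two sections.

| Phase | Range | Rank | Weights determined | Law of $K$ given $X$, asymptotically |
|---|---|---|---|---|
| Rigid | $\alpha_0>2,\ \alpha\alpha_0>2$ | $NN_0$ | yes | singular |
| Intermediate | $\alpha>1,\ \alpha_0<2$ | $\sim NP/2$ | no | singular |
| Flexible | $\alpha<1,\ \alpha\alpha_0<2$ | $P(P+1)/2$ | no | has a density |

### 3.2 RECOVERING THE WEIGHTS FROM THE KERNEL

An injective differential excludes only nearby competitors. The next theorem excludes all of them, including those with different activation patterns.

**Theorem 3.3.** *Let Assumption 3.1 hold.*

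*(i) If $\alpha_0>2$ and $\alpha\alpha_0>2$, then w.h.p. every $W'\in\mathbb R^{N_0\times N}$ with $K(W')=K(W)$ is a column permutation of $W$.*

*(ii) If $\alpha_0<2$ or $\alpha\alpha_0<2$, then w.h.p. the set of such $W'$ contains a manifold of dimension at least $cP^2$.*

*Proof.* Part (ii) follows from Theorem 3.2 and the constant rank theorem.

For part (i), set aside two groups $R_1,R_2$ of $2\lfloor\varepsilon P\rfloor$ and $\lfloor\varepsilon P\rfloor$ examples. Take $\varepsilon$ so small that the remaining examples $\tilde X$ still satisfy both strict inequalities, and let $\tilde K$ be their kernel map.

The map $\tilde K$ is semialgebraic. By the fibre dimension theorem (Bochnak et al., 1998, Section 9.3), its values with infinite fibres form a set of dimension less than $NN_0$. On the open set where $\tilde K$ is an immersion it is locally injective, so the preimage of these values there is a null set. By Theorem 3.2(i), w.h.p. only finitely many $W'$ satisfy $\tilde K(W')=\tilde K(W)$.

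Condition on $(\tilde X,W)$, which fixes this finite list. For $\rho\in R_1$ and $\nu\in R_2$,
$$NK(W)_{\rho\nu}=x_\rho^T\Big(\sum_iM_{\rho i}M_{\nu i}\,w_iw_i^T\Big)x_\nu .$$
As $W'$ runs through the list and $S,S'$ through the subsets of $[N]$, there are finitely many matrices $Q=\sum_{i\in S}w_iw_i^T-\sum_{i\in S'}w_i'w_i'^T$. Almost surely $x_\rho^TQx_\nu\neq0$ for each nonzero one. Thus $K(W')=K(W)$ implies
$$\sum_iM_{\rho i}M_{\nu i}\,w_iw_i^T=\sum_iM'_{\rho i}M'_{\nu i}\,w'_iw_i'^T\qquad(\rho\in R_1,\ \nu\in R_2),\tag{3}$$
where $M'$ is the pattern of $W'$.

By Lemma A.1(d), w.h.p. the vectors $(M_{\rho i}M_{\nu i})_{i\le N}$ span $\mathbb R^N$. Hence each $w_iw_i^T$ lies in the span of the $w_j'w_j'^T$. The former $N$ matrices are almost surely linearly independent. So the latter are independent too, and the two spans coincide.

The generalised trisecant lemma (Chiantini & Ciliberto, 2002, Proposition 2.6) states that $N$ general points of an irreducible nondegenerate projective variety of codimension at least $N$ span a space containing no other point of the variety. Symmetric matrices of rank one form such a variety, of codimension $N_0(N_0-1)/2\geq N$. After a permutation we therefore have $w_i'=s_iw_i$.

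For each $i$, compare coefficients in equation 3 at a pair with $M_{\rho i}M_{\nu i}=1$. This gives $s_i^2=1$ and $M'_{\rho i}=1$, so $s_i=1$. ∎

When $\alpha_0<2$, each neuron is active on fewer than $N_0$ examples, so even $F$ does not determine $W$. The condition $\alpha\alpha_0>2$ is thus the entire price of observing $FF^T$ in place of $F$.

### 3.3 ROTATING THE EIGENVECTORS

We now return to the realisability criterion. Replacing the eigenvectors $\Phi$ in $K=\Phi\Lambda\Phi^T$ amounts to forming $OKO^T$ with $O$ orthogonal.

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(i) Suppose $\alpha<1$ and $\alpha\alpha_0<2$. Then w.h.p., for every orthogonal $O$ sufficiently close to the identity, $OK(W)O^T=K(W')$ for some $W'$ near $W$. The absolutely continuous part of the law of $K(W)$ given $X$ has mass tending to one in probability.*

*(ii) Suppose $\alpha>1$ or $\alpha\alpha_0>2$. There is a set $\mathcal N_X$ of matrices, depending only on $X$, that is null for every law invariant under orthogonal conjugation, and that w.h.p. contains $K(W')$ for all $W'$ in a neighbourhood of $W$.*

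*(iii) Suppose $\alpha_0>2$ and $\alpha\alpha_0>2$. Then w.h.p., for Haar-almost every $O$, no $W'\in\mathbb R^{N_0\times N}$ satisfies $K(W')=OK(W)O^T$.*

*Proof.* Part (i) follows from Theorem 3.2(ii), since submersions are open and preserve absolute continuity.

For the other parts, let $q=\lfloor(1-\varepsilon)\min\{N,P\}\rfloor$. Apply Lemma A.2 to $q$ groups of one neuron each. It gives $H$ of rank at most $N_0$ such that $M\circ H$ has exactly $q$ nonzero entries, in distinct rows and columns, with any values we choose. Having at least $q$ distinct eigenvalues is the Zariski-open condition that $I,K,\dots,K^{q-1}$ be linearly independent. As in equation 2, it therefore holds w.h.p. at and near $W$.

The conjugation orbit of a symmetric matrix with eigenvalue multiplicities $m_j$ has dimension $(P^2-\sum_j m_j^2)/2$. With at least $q$ distinct eigenvalues, this is at least
$$qP-q^2/2-O(P).\tag{4}$$

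Let $\mathcal N_X$ consist of the matrices $K(W')$ with at least $q$ distinct eigenvalues for which $XW'$ has at most $(\frac12+\varepsilon)NP$ positive entries. By Lemma A.1(a), w.h.p. it contains the required matrices. It is semialgebraic of dimension at most $\min\{NN_0,(\frac12+\varepsilon)NP\}$. Under the hypothesis of (ii), this is smaller than the bound in equation 4 when $\varepsilon$ is small. So $\mathcal N_X$ is Haar-null in every orbit, and Fubini's theorem gives (ii).

Under the hypothesis of (iii), the set of all kernels has dimension at most $NN_0$, which is already smaller than the bound in equation 4. ∎

In case (ii), $\mathcal N_X$ is also null for $\Phi\Lambda\Phi^T$ whenever $\Phi$ has a Lebesgue density and is independent of $\Lambda$. Indeed, such a law is absolutely continuous with respect to the invariant law obtained from a standard Gaussian $\Phi$. This covers the Gaussian eigenfunctions of the SUA and all Wishart laws with nonsingular scale matrix. These models may still predict particular statistics correctly, which is all that the ansatz of Baglioni et al. (2026) requires.

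### 3.4 APPLICATION TO THE SUBLINEAR-WIDTH REGIME

**Corollary 3.5.** *Let $X,W$ be as in Assumption 3.1, but suppose that $P/(NN_0)$ and $N/N_0$ converge in $(0,\infty)$. Fix $\varepsilon>0$. Given $X$ and the width, w.h.p. the kernel matrix of the first $\lceil(1+\varepsilon)\max\{2N_0,\sqrt{2NN_0}\}\rceil=O(\sqrt P)$ examples determines $W$ up to permutation, and hence determines the kernel on all inputs.*

*Proof.* Apply Theorem 3.3(i) to these examples. ∎

## 4 CONCLUSION

For a Gaussian ReLU layer of linear width, the passage from weights to kernel matrix has three phases. In the rigid phase it loses only the order of the neurons. In the flexible phase the eigenvectors are locally free, and in the intermediate phase neither property holds.

Our statements concern draws from the prior. The high-probability ones transfer to a posterior sample when the labels are generated by the BNN itself, since the joint law of $(X,W)$ is then unchanged. We do not treat arbitrary labels, biases, several hidden layers or the phase boundaries. Our identification result assumes exact kernel values and gives no efficient algorithm.

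## A PROOF OF THEOREM 3.2

The main step is the following proposition, in which $d$ need not equal $N_0$.

**Proposition A.0.** *Under Assumption 3.1, if $0\prec d\prec\frac12\min\{1,\alpha\}P$, then $\mathrm{rk}(M,d)=Nd$ w.h.p.*

We prove it by adding examples, neurons and input dimensions together, in a bounded number of steps. Sections A.1 and A.2 provide the tools, Section A.3 performs one step, and Section A.4 combines the steps. Section A.5 deduces the theorem.

### A.1 PROPERTIES OF THE ACTIVATION PATTERN

Write $M_\mu$ for row $\mu$ of $M$, and put $D_\mu=\operatorname{diag}(M_\mu)$ and $\Sigma_{\mu i}=2M_{\mu i}-1$. Fix a small $\varepsilon>0$ and let $p=\lfloor\varepsilon P\rfloor$. Reserve the first $4p$ examples as consecutive intervals $R_1,R_2,R_3$ of sizes $2p,p,p$, and call the others the *main* examples. Let $A\in\mathbb R^{p\times N}$ have rows $M_{2\mu-1}-M_{2\mu}$ for $\mu\le p$.

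**Lemma A.1.** *The following hold w.h.p., with $c_0>0$ depending on $\varepsilon$.*

*(a) Fix $h$. Uniformly over sets of $h$ neurons, patterns in $\{0,1\}^h$ and intervals $B$ of examples, the pattern occurs on $2^{-h}|B|+o(P)$ examples of $B$. The same holds with examples and neurons exchanged.*

*(b) $\|\Sigma\|\le C\sqrt P$, and hence $\|A\|\le C\sqrt P$.*

*(c) Any interval of at most $c_0P$ columns of $A$ has least singular value at least $\sqrt{c_0P}$.*

*(d) $\sum_{\nu\in R}D_\nu A^TAD_\nu\succeq cP^2I$ for $R=R_2$ and $R=R_3$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the vectors $w_i/\|w_i\|$. Split $[N]$ into $O(1)$ intervals of length at most $N_0/2$. W.h.p. the off-diagonal entries of $\Gamma$ are at most $P^{-2/5}$ in modulus, and the corresponding diagonal blocks have spectra in $[c,C]$. Condition on such a $W$. The rows of $\Sigma$ are then independent copies of $\operatorname{sign}(y)$ with $y\sim\mathcal N(0,\Gamma)$.

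Each pattern on $h$ neurons has probability $2^{-h}+o(1)$. Hoeffding's inequality and a union bound give (a). The exchanged statement follows by conditioning on $X$ instead.

On each interval, write $y=y'+\sqrt c\,y''$ with $y''$ standard Gaussian and independent of $y'$. Then $\operatorname{sign}(y)$ is an odd Lipschitz function of $y'$, plus a vector whose entries are bounded, centred and independent given $y'$. Summing over the intervals, $\operatorname{sign}(y)$ has bounded subgaussian norm. Its covariance is the entrywise function $\frac2\pi\arcsin\Gamma$. The Taylor coefficients of $\arcsin$ are nonnegative, so for large $P$,
$$\tfrac2\pi\arcsin\Gamma\succeq\tfrac1{3\pi}\,\Gamma\circ\Gamma\circ\Gamma\succeq I/10 .$$

A $p\times n$ matrix with independent isotropic subgaussian rows has all its singular values within $C\sqrt n+u$ of $\sqrt p$, with probability at least $1-2e^{-cu^2}$ (Vershynin, 2012, Theorem 5.39). After whitening, this gives (b) and (c).

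Finally, condition also on $A$. By the Schur product theorem and (c),
$$\mathbb E[D_\nu A^TAD_\nu]=A^TA\circ\mathbb E[M_\nu M_\nu^T]\succeq\tfrac1{40}\operatorname{diag}(A^TA)\succeq cPI.$$
The summands in (d) are independent and have norm at most $CP$, so the matrix Chernoff inequality (Tropp, 2012) gives (d). ∎

The next lemma lets us prescribe sparse rows of $M\circ H$ while keeping the rank of $H$ small. It is deterministic given (a), so its data may depend on $M$.

**Lemma A.2.** *Fix an integer $s$ and $\delta>0$, and take disjoint groups of $s$ neurons. There is a subspace $E\subset\mathbb R^N$ of dimension at most $\delta P$ with the following property, w.h.p.*

*Let $B$ be an interval of examples such that the number of groups is $\prec|B|$, and let each group forbid $o(P)$ examples. Then one can assign to the groups distinct examples $\mu\in B$, none forbidden by its group, such that $D_\mu E$ contains every vector supported on that group.*

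*Proof.* Collect the groups into bundles of $\ell$, the last possibly smaller. Let $E$ consist of the vectors that vanish outside the groups and repeat the same $s$ values on all groups of each bundle. Then $\dim E\le N/\ell+s\le\delta P$ for a large constant $\ell$.

Call $\mu$ a candidate for a group if it is not forbidden and, within the bundle, activates exactly that group. Applying $D_\mu$ to the members of $E$ supported on the bundle gives all vectors supported on the group.

By (a), any $h$ groups from different bundles have together at least $(1-(1-2^{-s\ell})^h)|B|-o(P)$ candidates. For a large constant $h$, this exceeds the total number of groups. So Hall's condition holds for every set of at least $h\ell$ groups. It holds for smaller sets because each group has at least $cP$ candidates. ∎

### A.2 A LINEAR SYSTEM OF BOUNDED SIZE

We use the following theorem on noncommutative rank (Garg et al., 2016; Ivanyos et al., 2017). Let $\mathcal L$ be a linear space of complex matrices such that $\dim\sum_{T\in\mathcal L}T\mathcal U\ge\dim\mathcal U$ for every subspace $\mathcal U$ of the domain. Then $\mathcal L\otimes\mathbb C^{b\times b}$ contains an injective matrix for some $b$. The theorem is usually stated for square matrices, and the rectangular case follows by appending columns with free entries.

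Fix integers $s,u,r$ with $2\le r\le s/2$. Let $\mathcal S=\{S\subset[s]:r\le|S|\le s-r\}$, and let $\mathcal I$ be a nonempty family of subsets of $[u]$, each of size at least $r$. A *type* is a pair $(S,I)\in\mathcal S\times\mathcal I$, and $\tau$ is the number of types. Write $D_S$ for the coordinate projection onto $S$, and $g_I$ for the rows $I$ of a matrix $g$.

**Lemma A.3.** *There are $g\in\mathbb R^{u\times s}$ and a constant $C$ such that the following holds for all $m$. Suppose indices $\nu$ carry types $(S_\nu,I_\nu)$, and each type occurs at least $\frac{sm}{(r-1)\tau}+C$ times. Then, for generic $z_\nu\in\mathbb R^m$, the equations*
$$g_{I_\nu}D_{S_\nu}U^Tz_\nu=0\tag{5}$$
*force $U\in\mathbb R^{m\times s}$ to vanish.*

*Proof.* By discarding equations we may assume that $|I|=r$ throughout, regarding $\mathcal I$ as a multiset. Take the entries of $g$ algebraically independent over $\mathbb Q$. We first show that, for every subspace $Q\subset\mathbb C^s$,
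$$\psi(Q):=\frac{r-1}{s}\dim Q-\frac1\tau\sum_{(S,I)}\dim(g_ID_SQ)\le0.\tag{6}$$

*Symmetry.* The function $\psi$ is supermodular, so the sum of two maximisers is a maximiser. As in the Harder–Narasimhan construction, there is therefore a unique largest maximiser $Q$. It suffices to treat this subspace. Let $q=\dim Q$.

Let $\pi$ be a permutation of $[s]$ with matrix $\Pi$. Some field automorphism $\sigma$ of $\mathbb C$ satisfies $\sigma g=g\Pi$. For all $S\subset[s]$,
$$\sigma(g_ID_SQ)=g_ID_{\pi S}\,\Pi\sigma Q.$$
Since $\mathcal S$ is permutation invariant, $\Pi\sigma Q$ is a maximiser of dimension $q$, and so equals $Q$. It follows that $\dim D_SQ$ and, for fixed $I$, $\dim(g_ID_SQ)$ depend on $S$ only through $|S|$.

Fix $I$. Let $a_j$ be the columns of $g_I$, and let $b_j\in\mathbb C^q$ be the rows of a basis matrix of $Q$. Any $r$ of the $a_j$ are independent. Some $q$ of the $b_j$ are independent, so by the symmetry any $q$ are. Put $B_S=\sum_{j\in S}a_jb_j^T$. Its rank is $\dim(g_ID_SQ)$.

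*A rank bound.* We claim that $\rho:=\operatorname{rank}B_S\geq\min\{q,r-1\}$ for $S\in\mathcal S$. Suppose not. Then the column space of $B_S$ contains at most $\rho$ of the $a_j$, and its row space contains at most $\rho$ of the $b_j$. Since $2\rho<s$, some $j$ avoids both. Adding this $j$ to $S$, or removing it if it is present, gives a set $S'$ with $\operatorname{rank}B_{S'}=\rho+1\le r-1$.

There are more than $r$ indices $j'$ whose addition to or removal from $S'$ restores the size $|S|$. Each such change lowers the rank back to $\rho$. But adding $\pm a_{j'}b_{j'}^T$ can lower the rank only if $a_{j'}$ lies in the column space of $B_{S'}$. That space would then contain $r$ independent vectors, a contradiction.

Since $\min\{q,r-1\}\ge q(r-1)/s$, equation 6 follows.

*From subspaces to injectivity.* Take $m_1=(r-1)\tau$ rows in $U$ and $s$ indices of each type. As the $z_\nu$ vary, the systems in equation 5 form a linear space $\mathcal L$ of maps. Given a subspace $\mathcal U$ of matrices $U$, let $Q$ be the span of all their rows. Then $\sum_{T\in\mathcal L}T\mathcal U=\bigoplus_\nu g_{I_\nu}D_{S_\nu}Q$. By equation 6, its dimension is at least $m_1\dim Q\ge\dim\mathcal U$.

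Hence some element of $\mathcal L\otimes\mathbb C^{b\times b}$ is injective. Such an element is precisely a system of the form of equation 5, with $m_1b$ rows in $U$ and $sb$ indices of each type.

For general $m$, split the rows of $U$ into $\lceil m/(m_1b)\rceil$ batches of at most $m_1b$ rows, and use separate indices for each batch. This needs at most $sm/m_1+sb$ indices of each type. Injectivity at one complex choice of the $z_\nu$ implies injectivity at generic real choices. ∎

### A.3 GROWING THE NETWORK

Restrict $M$ to the first $t$ main examples and the first $n$ neurons, and restrict $A$ to the same neurons. For $H\in\mathbb R^{t\times n}$ and $Z\in\mathbb R^{t\times m}$, consider the following system in $V\in\mathbb R^{m\times n}$:
$$GF^T+FG^T=0,\qquad GA^T=0,\qquad\text{where }F=M\circ H,\quad G=M\circ ZV.\tag{7}$$
Call $(t,n,m)$ *determined* if, for every $\delta>0$, w.h.p. there are $H$ of rank at most $\delta P$ and $Z$ for which $V=0$ is the only solution. This property is trivial for $m=0$, and it is preserved when $m$ decreases.

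**Lemma A.4.** *Let $(t,n,m)$ be determined, with $0\prec n$ and $2m\prec t$, and suppose that every fixed integer eventually divides $n$. Suppose that $k$ further main examples and $n'$ further neurons are available, and that*
$$k\le c_0P,\qquad n'\prec k,\qquad m'\prec k\min\Big\{\frac12,\frac{t-m}{n}\Big\}.$$
*Then $(t+k,\,n+n',\,m+m')$ is determined.*

*Proof.* Use index 1 for the old examples, neurons and dimensions, and index 2 for the new ones. Take $H=H_1\oplus H_2$ and $Z=Z_1\oplus Z_2$ block diagonal, where each $H_a$ is a product of two matrices with inner dimension $\lfloor\delta P/2\rfloor$. Then $F=F_1\oplus F_2$ and $G_{ab}=M_{ab}\circ Z_aV_{ab}$. The off-diagonal block of the first condition in equation 7 is
$$G_{12}F_2^T+F_1G_{21}^T=0.\tag{8}$$

We show below that, for some choice of parameters, equation 8 forces $V_{12}=V_{21}=0$. It then does so for generic parameters, and the lemma follows. Indeed, $V_{11}$ then solves the old system, which is also generically injective. Next, $G_{21}=0$ and Lemma A.1(c) give $G_{22}=0$. Finally, each new neuron is active on $k/2+o(P)>m'$ new examples, so $V_{22}=0$ for generic $Z_2$.

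*Constants.* Choose $\kappa$ with $\lim m'/k<\kappa<\min\{1/2,\lim(t-m)/n\}$. For a large constant $s$, put $r=\lfloor\kappa s\rfloor$. Let $u$ be the largest integer strictly below $s\lim t/n$, and let $u_1$ be the least integer strictly above $2u\lim m/t$. Then $u_1\le u$, and $(u-u_1/2)/s\to\lim(t-m)/n$ as $s\to\infty$.

Let $\mathcal I$ consist of the sets $[u]\setminus Y$ of size at least $r$, where $Y\subset[u_1]$. By the law of large numbers, $\tau2^{-s-u_1}\to1$ as $s\to\infty$. Fix $s$ so large that
$$\frac{s\,m'}{(r-1)\tau}\prec2^{-s-u_1}k,\tag{9}$$
and take $g$ from Lemma A.3.

*The new block.* Apply Lemma A.2 to the new neurons as groups of size one. This assigns distinct new examples $\nu(i)$ to the new neurons $i$. Choose $H_2$ so that row $\nu(i)$ of $F_2$ is the $i$-th unit vector and all other rows vanish.

*The old block.* Take disjoint intervals $O_1,\dots,O_u$ of $\lfloor t/u\rfloor$ old examples each. Let the rows of $Z_1$ be generic on $O_1\cup\dots\cup O_{u_1}$ and zero elsewhere.

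Split the old neurons into groups of size $s$. Since $n/s\prec t/u$, we can apply Lemma A.2 to $O_1,\dots,O_u$ in turn, with the same space $E$. Each group receives examples $\mu_1,\dots,\mu_u$. Choose the rows of $H_1$ in $E$ so that these $u$ rows of $F_1$ equal $g$ on the group and vanish elsewhere. Set the unused rows to zero.

*The equations of one group.* Fix a group, and let $U$ be its columns of $V_{21}$. For a new example $\nu$, let $z_\nu$ be its row of $Z_2$ and let $S_\nu\subset[s]$ be its active neurons in the group. If $\nu=\nu(i)$, put $Y_\nu=\{l\le u_1:M_{\mu_l i}=1\}$. For the other new examples we may choose $Y_\nu\subset[u_1]$ as we like.

In both cases the entry $(\mu_l,\nu)$ of $G_{12}F_2^T$ vanishes for $l\notin Y_\nu$. Equation 8 therefore gives
$$g_{[u]\setminus Y_\nu}D_{S_\nu}U^Tz_\nu=0 .$$

*Equidistribution of types.* We use the forbidden sets of Lemma A.2. When choosing $\mu_l$ with $l\le u_1$, classify the new neurons $i$ by $S_{\nu(i)}$ and by $M_{\mu_1i},\dots,M_{\mu_{l-1}i}$. There are boundedly many classes. Forbid $\mu$ if $|\sum_{i\in\mathcal C}\Sigma_{\mu i}|>P^{3/4}$ for some class $\mathcal C$. By Lemma A.1(b), the squares of these sums add up over $\mu$ to $O(P^2)$, so only $O(\sqrt P)$ examples are forbidden.

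Each $\mu_l$ thus halves every class, up to $o(P)$. For the remaining new examples, distribute the sets $Y_\nu$ evenly within each value of $S_\nu$. By Lemma A.1(a), every pair $(S,Y)$ now occurs $2^{-s-u_1}k+o(P)$ times, uniformly over the groups.

By equation 9 and Lemma A.3, a generic $Z_2$ forces $U=0$ for all groups at once. So $V_{21}=0$, and equation 8 gives $G_{12}=0$. Each new neuron is active on $u_1t/(2u)+o(P)>m$ examples with generic rows of $Z_1$. Hence $V_{12}=0$. ∎

### A.4 PROOF OF PROPOSITION A.0

**A path of determined triples.** Put $\lambda=1-\varepsilon$. Take a large constant $L$ such that $k=\lfloor(P-4p)/L\rfloor\le c_0P$, and let $t_j=jk$. We define $(n_j,m_j)$ for $1\le j\le L$, with $m_1=0$ and $n_L=N$. We round $m_j$ to an integer, and for $j<L$ we round $n_j$ to a multiple of $\lfloor\log\log P\rfloor!$. These changes are $o(P)$, and we omit such terms below.

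If $\alpha>1$, take $\varepsilon$ so small that $N\prec t_L$, and set
$$n_j=jN/L,\qquad m_j=\lambda t_{j-1}/2.$$
Then $2m_j\prec t_j$, $n'=N/L\prec k$, $m'=\lambda k/2$ and $(t_j-m_j)/n_j>1/2$. So Lemma A.4 applies at each step.

If $\alpha\le1$, set
$$n_j=N-\lambda(t_L-t_j),\qquad m_j=\frac{\lambda t_jt_{j-1}}{2n_j}.$$
Here $n_j\ge t_j$, so $2m_j\prec t_j$, and $n'=\lambda k\prec k$. The identity $n_{j+1}m_{j+1}-n_jm_j=\lambda kt_j$ gives
$$m'=k\,\frac{\lambda(t_j-m_j)}{n_{j+1}}\prec k\,\frac{t_j-m_j}{n_j}.$$
We also have $m'\prec k/2$, because
$$\lambda(t_j-m_j)=\Big(\lambda t_j-\frac{\lambda^2t_j^2}{2n_j}\Big)+\frac{\lambda^2kt_j}{2n_j}\le\frac{n_j}2+\frac{\lambda^2k}2\prec\frac{n_{j+1}}2 .$$
So Lemma A.4 applies again.

In both cases $(t_L,N,m_L)$ is determined. Moreover, $\lim m_L/P$ tends to $\frac12\min\{1,\alpha\}$ as $\varepsilon\to0$ and $L\to\infty$. Fix $\varepsilon$ and $L$ with $d\prec m_L$.

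**From equation 7 to equation 1.** Let $a=\lfloor\delta P\rfloor$ for a small $\delta>0$, and let $m=d-a-1$. Take $Z$ and $H=\Xi\Upsilon$, with inner dimension $a$, witnessing that $(t_L,N,m)$ is determined. In $\mathbb R^d=\mathbb R\oplus\mathbb R^a\oplus\mathbb R^m$, set $w_i=(1,\Upsilon e_i,0)$ and
$$x_\mu=\begin{cases}(1,0,0)&\mu\in R_1\cup R_2,\\(0,\xi_\mu,0)&\mu\in R_3,\\(0,\Xi_\mu,Z_\mu)&\text{for the first }t_L\text{ main examples}.\end{cases}$$
Any other example is set to zero, and the vectors $\xi_\mu\in\{\pm1\}^a$ are chosen below. Suppose $J(V)=0$, and split the rows of $V$ accordingly into $v^T$, $V_1$ and $V_2$.

The entries of $J(V)$ in $R_1\times R_2$ give $AD_\nu v=0$ for all $\nu\in R_2$. By Lemma A.1(d), $v=0$. The rows of $G$ in $R_1$ therefore vanish, and the rows of $J(V)$ in $R_1$ give $GA^T=0$.

In particular, $AD_\nu V_1^T\xi_\nu=0$ for $\nu\in R_3$. Put $B_\nu=D_\nu A^TAD_\nu/\|A\|^2$, so that $0\preceq B_\nu\preceq I$ and $\sum_{R_3}B_\nu\succeq cPI$. The vectorisation of $V_1$ lies in the null space of
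$$\sum_{\nu\in R_3}\xi_\nu\xi_\nu^T\otimes B_\nu=I\otimes\sum_{\nu\in R_3}B_\nu+T,\qquad T=\sum_{\nu\in R_3}(\xi_\nu\xi_\nu^T-I)\otimes B_\nu .$$

We bound $T$ by a moment comparison in the style of Haagerup & Thorbjørnsen (1999). Let the signs be independent and uniform. Every product of entries of the matrices $\xi_\nu\xi_\nu^T-I$ has nonnegative expectation, and every product of the $B_\nu$ has trace at most $N$ in modulus. Hence, for $h=\lceil\log P\rceil$,
$$\mathbb E\operatorname{tr}T^{2h}\le N\,\mathbb E\operatorname{tr}\Big(\sum_{\nu\in R_3}(\xi_\nu\xi_\nu^T-I)\Big)^{2h}\le Na\,(C\sqrt{pa})^{2h}.$$
The last inequality follows from the singular value bound quoted in Lemma A.1, since $h\le a\le p$.

Some choice of signs thus has $\|T\|\le C\sqrt\delta\,P$, which is less than $cP$ for small $\delta$. For that choice $V_1=0$. Now $V_2$ solves equation 7, so $V_2=0$. ∎

### A.5 COMPLETING THE PROOF

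**The limit and part (i).** The rank of $J$ is at most $NN_0$ and at most $P(P+1)/2$. It is also at most the number of ones in $M$, which is $(\frac12+o(1))NP$ w.h.p.

For the lower bound, apply Proposition A.0 with $d=\min\{N_0,\lfloor(1-\eta)\min\{1,\alpha\}P/2\rfloor\}$ for small $\eta>0$, and use equation 2 together with $\mathrm{rk}(M,N_0)\ge\mathrm{rk}(M,d)$. Letting $\eta\to0$ gives the limit. Under the hypothesis of (i) we have $d=N_0$ for small $\eta$, which gives injectivity.

**Part (ii).** Set aside an interval of $\lfloor\eta N\rfloor$ spare neurons, with $\eta$ so small that the other neurons still satisfy both strict inequalities. By the limit just proved, their contribution to the image of $J$ has codimension $o(P^2)$ w.h.p. We use the spare neurons to remove this codimension. Let $\Delta_i$ be the diagonal matrix formed from column $i$ of $M$.

We first claim that, for generic $X$ and every linear space $\Omega$ of symmetric $P\times P$ matrices,
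$$\sum_{i\text{ spare}}\dim\Omega_i\ge cP\dim\Omega,\qquad\text{where }\Omega_i=X^T\Delta_i\,\Omega\,\Delta_iX.\tag{10}$$
Over $\mathbb C$, the pairs $(X,\Omega)$ violating this inequality form a Zariski-closed set. Grassmannians are projective, so its projection to the space of $X$ is closed. It therefore suffices to find one $X$ that works for all complex $\Omega$.

Split the examples into at most $N_0$ blocks of size at most $\ell=\lceil\alpha_0\rceil+1$, and set $x_\mu=e_b$ on block $b$. Entry $(a,b)$ of $X^T\Delta_i\omega\Delta_iX$ is then $y_a^T\omega_{ab}y_b$, where $y_a$ is the pattern of neuron $i$ on block $a$. For symmetric $\omega$, this vanishes for all patterns only if $\omega_{ab}=0$. By Lemma A.1(a), every pattern on one or two blocks occurs for a positive fraction of the spare neurons. Hence
$$\sum_{i\text{ spare}}\|X^T\Delta_i\omega\Delta_iX\|_F^2\ge cP\|\omega\|_F^2.$$
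Each map $\omega\mapsto X^T\Delta_i\omega\Delta_iX$ has operator norm at most $\ell$. Summing over an orthonormal basis of $\Omega$ proves equation 10.

Now fix a generic $X$ and generic weights for the other neurons, and start with all spare weights equal to zero. Let $\Omega$ be the orthogonal complement of the current image of $J$, and suppose that $e=\dim\Omega>0$. While fewer than $cP/2$ spare neurons have been used, equation 10 provides an unused neuron $i$ with $\dim\Omega_i\ge c'e$. Giving it weight $w$ imposes the condition $X^T\Delta_i\omega\Delta_iXw=0$ on $\omega\in\Omega$. This lowers $e$ by $q=\dim(\Omega_iw)$.

Choose $w$ to maximise $q$. We use the perturbation argument of Flanders (1962). If $S\in\Omega_i$ and $Sw=0$, then $Sv\in\Omega_iw$ for all $v$, since otherwise moving $w$ slightly in the direction $v$ would increase $q$. These matrices $S$ are symmetric with range in a fixed $q$-dimensional space. Thus
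$$c'e\le\dim\Omega_i\le q+q(q+1)/2\le2q^2 .$$

Each spare neuron therefore lowers $\sqrt e$ by at least $\sqrt{c'/8}$. Initially $\sqrt e=o(P)$, so $e$ reaches zero after $o(P)$ steps. Hence $\mathrm{rk}(M,N_0)=P(P+1)/2$ w.h.p., and equation 2 completes the proof. ∎
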